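# Quantization of data batches for learning: the optimal number of bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uplink cost of training a model with $h$ parameters when each of $n$ nodes holds $m$ samples of dimension $d$, and the gradient of the loss is Lipschitz in the sample. To keep the unquantized rate $1/\sqrt{nm}$, the data quantization scheme of Hanna, Ezzeldin, Fragouli and Diggavi spends $O(md\log h)$ bits per node, and gradient quantization spends on the order of $h$. We determine the optimal average number of bits per node for large $n$, up to universal constants, for all $d$, $m$ and $h$. When $d\ge\ln m$ it is $\min\{h,dm\}$, so at most a logarithm can be saved. For fixed $d\ge3$ it is $\min\{h,m/\log m\}^{1-2/d}$, polynomially less than both approaches. The lower bound covers all interactive protocols, including those that select samples. The optimal scheme reports only the places where unusually many samples collide. It is slightly biased, and we prove that unbiased quantizers cannot match it.

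## I. Introduction

Suppose that an agent trains a model with $h$ parameters from $d$-dimensional samples held by many nodes, and that the uplink is the bottleneck. Quantizing gradients costs on the order of $h$ bits per message [2], [3]. Hanna, Ezzeldin, Fragouli and Diggavi [1] observed that if the gradient is Lipschitz in the sample, a node can quantize the sample instead. Their scheme, DaQuSGD, keeps the rate of stochastic gradient descent (SGD) with $O(d\log h)$ bits per sample. They also propose skipping unimportant samples.

The analysis in [1] has one sample per message, but each node in its experiments holds 128 samples. As noted there, the cost of a quantized gradient does not depend on the batch size, whereas the cost of quantized data grows with it. With $m$ samples per node, the two approaches pay about $h$ and $md\log h$ bits. How many bits does a batch really need?

We show that the answer is, up to universal constants,

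$$
\Lambda=\sum_{i=1}^{H} i^{-2/d},\qquad H=\min\Big\{h,\Big\lfloor \frac{dm}{\tau}\Big\rfloor\Big\},\qquad \tau=1+\frac{\ln m}{d^2}. \tag{1}
$$

**Table I.** Bits per node that are necessary and sufficient for the rate $1/\sqrt{nm}$.

| Regime | Order of $\Lambda$ |
|---|---|
| $d=1$ | $1$ |
| $d=2$ | $\log(2\min\{h,m\})$ |
| fixed $d\ge3$ | $\min\{h,\ m/\log(2m)\}^{1-2/d}$ |
| $d\ge\ln m$ | $\min\{h,\ dm\}$ |

The contributions are as follows.

- We give a scheme that attains the unquantized rate with $O(\Lambda)$ bits per node on average (Theorem 1). If $h>dm$, the nodes need neither the model nor the loss function.
- We prove that every interactive protocol needs $\Omega(\Lambda)$ bits per node, even for linear losses (Theorem 2).
- We prove that unbiasedness, the design principle of [1]–[3], costs an extra factor of order at least $(\log m)^{1-2/d}$ for fixed $d\ge3$ and large models (Theorem 3).

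**Related work:** The lower bounds in [3], [4] concern gradient oracles with no dependence on low-dimensional data, and do not apply here. The lower bound in [1] is logarithmic and concerns unbiased quantization of one sample in one example. Smoothness in the data is used in [5] to save gradient evaluations rather than bits.

The closest work on batches concerns estimation: discrete distributions in [6], and smooth functions and densities in [7], [8]. The rates there also change with the number of samples per node, and logarithmic gaps remain in some regimes. In our problem the distribution is arbitrary, and the smoothness lies in the gradient.

Several of our tools are borrowed. The scheme uses random sign sketches [9], factorization of linear queries [10], quantization with side information [11], and randomized multilevel estimation [12]. The case $d=2$ follows the Fourier approach to optimal matching [13]. Sending the location of an extreme observation appears in correlation estimation [14]. The lower bound builds on the Fisher information argument of [15] and the integration by parts behind the van Trees inequality [16]. The new ingredients are the collision quantizer and a matching family of hard instances.

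**Notations:** Logarithms are binary unless written $\ln$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of singular values. The letters $c,C$ denote positive universal constants, and $\Xi$ denotes a constant that depends only on $d$ and $m$. Their values may change between occurrences.

## II. Setup

Let $\mathcal Z\subset\mathbb R^d$ and $\mathcal W\subset\mathbb R^h$ be the centered balls of radii $B$ and $D$. Each of $n$ nodes holds $m$ samples. All samples are drawn independently from an unknown distribution $P$ on $\mathcal Z$. The agent wants to minimize $L(w)=\mathbb E_P\,\ell(w,z)$ over $\mathcal W$, and $L^*$ denotes the minimum. If $P$ is uniform on a dataset, $L$ is the empirical risk of [1].

**Assumptions on the loss function.** The loss $\ell\ge0$ is known to everyone and is convex in $w$. As in [1], its gradient $g_z(w)=\nabla_w\ell(w,z)$ satisfies

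$$
\|g_z(w)-g_z(w')\|\le C_w\|w-w'\|,\qquad \|g_z(w)-g_{z'}(w)\|\le C_z\|z-z'\|.
$$

Put $\sigma=C_zB$. Without quantization, the optimal excess risk is of order $\sigma D/\sqrt{nm}$.

**Protocols.** Public randomness and the downlink are free. At each step, the public randomness and the bits sent so far determine whether the protocol stops and, if not, which node sends the next bit. That bit may also depend on the node's batch and private randomness. Nodes may speak many times, and a decision to skip a sample is part of the message. At the end the agent outputs $\widehat w\in\mathcal W$.

**Communication cost.** A protocol has *cost* $r$ if, for every $P$, the expected total number of bits is at most $nr$. This corresponds to the cumulative budget measured in the experiments of [1].

Since $1\le\tau\le m$, we have $\lfloor dm/\tau\rfloor\ge d$. We also use $\Lambda\ge\max\{1,H^{1-2/d}\}$, and $\Lambda\le3H^{1-2/d}$ for $d\ge3$.

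## III. Preliminaries and motivation

### A. Convergence of SGD with a small bias

The following is [17, Theorem 6.3] with a bias term added. Appendix A gives the proof.

**Lemma 1.** *Run $n$ steps of projected SGD from $0$ with step size $\eta=(C_w+1/\gamma)^{-1}$, where $\gamma>0$. Suppose that, given the past, each gradient estimate has bias of norm at most $b$ and mean squared error at most $V$. Then the average $\bar w$ of the $n$ iterates satisfies*

$$
\mathbb E L(\bar w)-L^*\le \frac{D^2}{2\eta n}+\frac{\gamma V}{2}+2Db .
$$

We therefore want mean squared error $O(\sigma^2/m)$ and bias $o(1/\sqrt n)$.

### B. Quantizing samples one at a time is not always efficient

Two informal examples explain (1). Take $\sigma=1$ and fix $d\ge3$.

*Example 1 (fine detail can be subsampled).* Divide $\mathcal Z$ into $m$ cells. Within a cell the gradient varies by about $\delta=m^{-1/d}$. To estimate this part of the gradient with variance $1/m$, only $m\delta^2=m^{1-2/d}$ samples are needed. The coarser part depends only on the histogram, which can be sketched.

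*Example 2 (collisions are cheaper than samples).* Throw the samples into equally likely bins, each with expected load $t/4$. A given bin receives at least $t$ samples with probability $e^{-\Theta(t)}$, so listing such bins costs $O(t)$ bits each. If the probability of a bin changes by a factor $1+\epsilon$, its chance of being listed changes by a factor $1+\Theta(t\epsilon)$. One report is thus as informative as $t^2$ samples, at the price of $t$. Taking $t$ of order $\log m$ produces the logarithm in Table I.

## IV. Batch-quantized stochastic gradient descent

By rescaling, take $B=C_z=1$. Fix the current model $w$ and write $g(z)=g_z(w)$. Extend $g$ to a 1-Lipschitz map on $\mathbb R^d$ by first projecting onto $\mathcal Z$.

Let $K$ be the largest integer $k\ge1$ with $2^{d(k+4)}\le H$, or $0$ if there is none. Then

$$
2^{-K}\le32H^{-1/d},\qquad H4^{-K}\le C\Lambda. \tag{2}
$$

The next lemma, proved in Appendix B, splits $g$ into levels.

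**Lemma 2.** *There are maps $c_k:\mathcal Z\to\mathbb R^d$ for $k\ge0$, and a vector-valued map $\Phi$ on $\mathcal Z$, all independent of $g$, with these properties.*

1. *$c_0=0$ and $\|z-c_k(z)\|\le2^{-k}$.*
2. *The pair $(c_{k-1}(z),c_k(z))$ takes at most $2^{d(k+4)}$ values.*
3. *$\Phi(z)$ is determined by $c_0(z),\dots,c_K(z)$, and $\|\Phi(z)\|^2\le C\Lambda$.*
4. *For every 1-Lipschitz $g$ there are a vector $g_0$ and a matrix $T$ with $\|T\|_F\le1$ and $g(c_K(z))=g_0+T\Phi(z)$.*

We call the pair in item 2 the *level-$k$ cell* of $z$. It determines $v_k(z)=g(c_k(z))-g(c_{k-1}(z))$, and

$$
g(z)=g_0+T\Phi(z)+\sum_{k>K}v_k(z),\qquad \|v_k\|\le3\cdot2^{-k}. \tag{3}
$$

Put $J=K+\lceil\log m\rceil$ and call $(c_0(z),\dots,c_J(z))$ the *type* of $z$. There are at most $\Xi$ types, and we fix a representative point of each. The quantizers use a public *pilot* distribution $Q$ on these representatives. Let $\zeta$ be the $\ell_1$ distance between the laws of the type under $P$ and under $Q$.

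### A. Coarse levels [Sketch]

Suppose $\|T\|_F\le1$ and $\|\Phi\|^2\le R$, where $R$ is a positive integer. The node computes

$$
\Delta=\frac1m\sum_{i=1}^m\Phi(z_i)-\mathbb E_Q\Phi .
$$

Let $e_1,\dots,e_R$ be independent public vectors of uniform signs. The node rounds each $\sqrt{m/R}\,\langle e_l,\Delta\rangle$ without bias to an adjacent integer $y_l$. It sends $y_l$ in signed unary, using at most $|y_l|+2$ bits. The agent forms

$$
T\,\mathbb E_Q\Phi+\frac1{\sqrt{Rm}}\sum_{l=1}^R y_l\,Te_l .
$$

**Lemma 3.** *Given the batch, this estimate has mean $\frac1m\sum_iT\Phi(z_i)$ and variance at most $3\|\Delta\|^2/R+1/m$. The expected length is at most $2R+\sqrt{Rm}\,\|\Delta\|$.*

### B. Fine levels [Collide]

Fix a level $k\in(K,J]$ with at most $N$ cells, and write $v=v_k$ and $\delta=3\cdot2^{-k}$. Take $2N$ bins and put $p=1/(2N)$. Give each cell $a$ its own $n_a=\lfloor NQ(a)\rfloor+1$ bins. Any remaining bins are spare.

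Define a distribution $\nu$ on the bins. It gives mass $2p-Q(a)/n_a$ to each bin of cell $a$, and mass $2p$ to each spare bin. The node places its samples independently. With probability $1/2$ a sample goes to a uniform bin of its own cell, and otherwise it goes to a bin drawn from $\nu$. A bin $i$ of cell $a$ then has probability

$$
p_i=p+\frac{P(a)-Q(a)}{2n_a}, \tag{4}
$$

and a spare bin has probability $p$.

Choose an integer $t$ with $2m/N\le t\le m$, and let $\psi(x)=\Pr\{\mathrm{Bin}(m,x)\ge t\}$. Choose $\kappa$ with $0<\kappa\le2N\psi(p)$. Public randomness keeps each bin independently with probability $u=\kappa/(2N\psi(p))$. Set $Y_i=1$ if bin $i$ is kept and holds at least $t$ samples, and $Y_i=0$ otherwise. The node conveys the $Y_i$, and the agent forms

$$
\widehat v=\mathbb E_Qv+\frac{2}{\psi'(p)}\sum_i\Big(\frac{Y_i}{u}-\psi(p)\Big)v^{(i)}. \tag{5}
$$

Here $v^{(i)}$ is the value of $v$ on the cell of bin $i$, and is $0$ for a spare bin.

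The *ideal length* of the report is minus the logarithm of its probability under independent $\mathrm{Bernoulli}(\psi(p))$ variables on the kept bins.

**Lemma 4.** *We have $\psi(p)\ge(m/(2Nt))^te^{-t/2}$. Moreover, there is $\Xi'$, depending only on $m,N,t,\kappa$, such that*

$$
\|\mathbb E\widehat v-\mathbb E_Pv\|\le\Xi'\zeta^2,\qquad
\mathbb E\|\widehat v-\mathbb E_Pv\|^2\le\frac{16\delta^2}{\kappa t^2}+\Xi'\zeta,
$$

*and the expected ideal length is at most $\kappa\log(e/\psi(p))+\Xi'\zeta$.*

Lemmas 3 and 4 are proved in Appendix C.

### C. The complete scheme

Let $\tau_0=\max\{1,\lfloor\ln m/(20d^2)\rfloor\}$, so that $\tau_0\le\tau\le C\tau_0$. At level $K+j$, Collide uses

$$
N_j=\lceil m/\tau_0\rceil2^{d(j+5)},\qquad t_j=\lceil\tau_0/j\rceil,\qquad \kappa_j=m4^{-K}2^{-j}/t_j^2. \tag{6}
$$

**Algorithm 1.** The first $\lceil n^{3/4}\rceil$ nodes each send the type of one sample, and $Q$ is the empirical distribution of these types. Each later node supplies one SGD step as follows.

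1. Apply Sketch to $T\Phi$ in (3), with $R=O(\Lambda)$.
2. If $H=h$, also apply Sketch to the residual $g(z)-g(c_K(z))$. Use the matrix $I/\sqrt h$, the features $\Phi'(z)=\sqrt h\,(g(z)-g(c_K(z)))$, and $R=\lceil h4^{-K}\rceil$.
3. If $H<h$, do the following instead.
   - Apply Collide to levels $K+1,\dots,J$. Encode all reports with one Shannon code, which exceeds their total ideal length by at most one bit.
   - Publicly draw a level $k\ge1$ with probability $2^{-k}$. If $k>J$, the node sends the level-$k$ cell of its first sample $z_1$, and the agent forms $2^kv_k(z_1)$.
4. The agent adds these estimates to $g_0$ to obtain $\widehat g$, and takes a projected SGD step.

**Lemma 5.** *The parameters (6) are admissible. For every $w$, $P$ and $Q$,*

$$
\|\mathbb E\widehat g-\nabla L(w)\|\le\Xi\zeta^2,\qquad \mathbb E\|\widehat g-\nabla L(w)\|^2\le\frac Cm+\Xi\zeta,
$$

*and the node sends at most $C\Lambda+\Xi\zeta$ bits in expectation.*

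**Theorem 1.** *For all $d,m,h$, every loss as in Section II, and $n\ge n_0(d,m)$, Algorithm 1 has cost at most $C\Lambda$. With $\gamma=(D/\sigma)\sqrt{m/n}$ in Lemma 1, it satisfies, for every $P$,*

$$
\mathbb EL(\bar w)-L^*\le C\frac{\sigma D}{\sqrt{nm}}+\frac{C_wD^2}{n}.
$$

Both are proved in Appendix D.

**Remark 1 (No model broadcast).** If $H<h$, the messages depend only on the batch, the pilot and the random choices. The nodes compute no gradients and never receive the model.

**Remark 2 (Scope).** Theorem 1 bounds the average message length, not the maximum. The threshold $n_0$ does not depend on $h$, but it is large, and the codebooks are exponential in $d$. We do not determine the optimal cost for small $n$, or for nodes with different distributions.

## V. A matching lower bound

**Theorem 2.** *For all $d,m,h$ and $A\ge2$, there is a loss as in Section II, affine in $w$, such that the following holds for $n\ge n_0(d,m,A)$. If a protocol of cost $r$ satisfies*

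$$
\mathbb EL(\widehat w)-L^*\le A\frac{\sigma D}{\sqrt{nm}}\quad\text{for every }P,
$$

*then $r\ge c\Lambda/(A\ln A)^2$.*

Theorems 1 and 2 together give Table I.

**Remark 3 (The regime of the experiments in [1]).** There $m=128$, $d\ge3072$ and $h>dm$, so $\Lambda=\Theta(dm)$. For worst-case losses and distributions, a constant number of bits per feature of every sample is necessary. The factor $\log h$ in DaQuSGD can be removed. Beyond that, no combination of sample selection, joint coding and interaction saves more than a constant factor.

Our last result shows that the bias in (5) is needed.

**Theorem 3.** *For all $d,m,h$ there are an affine loss as in Section II and a distribution $P$ with the following property. Suppose a node sends a prefix-free message of expected length $r$, from which the agent forms $\widehat g$. The quantizer may use public randomness and may be designed for $P$. If*

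$$
\mathbb E[\widehat g\mid z_1,\dots,z_m]=\frac1m\sum_i g_{z_i}(w)
\quad\text{and}\quad
\mathbb E\|\widehat g-\nabla L(w)\|^2\le\frac{A^2\sigma^2}{m},
$$

*then $r\ge c\min\{h,dm\}^{1-2/d}/A^2$.*

Both proofs use samples made of a label $b\in\{1,\dots,M\}$ and a sign vector $x\in\{\pm1\}^q$. Samples that collide too often are set aside, since Example 2 shows that they are unusually informative.

With $B=C_z=1$, a *$(\beta,\alpha)$-family*, where $\alpha>0$, consists of:

- matrices $V_1,\dots,V_M\in\mathbb R^{H'\times q}$ with orthonormal columns, and a matrix $G\in\mathbb R^{h\times H'}$;
- distinct points $z(b,x)\in\mathcal Z$ such that $z(b,x)\mapsto GV_bx$ is 1-Lipschitz;
- a rule that marks some samples of a batch, based only on their labels $b_1,\dots,b_m$.

The rule must always ensure $\|\sum_{i\text{ unmarked}}V_{b_i}V_{b_i}^\top\|\le\beta$. For independent uniform labels, it must mark at most $\alpha m$ samples in expectation.

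**Lemma 6.** *Given a $(\beta,\alpha)$-family, put $\Sigma=\frac1M\sum_bV_bV_b^\top$. There is an affine loss such that, for all $n$ above a threshold depending only on the family, every protocol of cost $r$ satisfies*

$$
\sup_P\big(\mathbb EL(\widehat w)-L^*\big)\ge\frac{D\,\|G\Sigma\|_*}{8\sqrt{n(8\beta r+3qm\alpha)}} .
$$

Appendix E proves the lemma, and Appendix F constructs the families.

## Appendix A: Proof of Lemma 1

Consider a step from $w$ to $w^+$. Let $\varepsilon=\widehat g-\nabla L(w)$, and let $w^*$ be a minimizer. Smoothness and convexity give

$$
L(w^+)-L^*\le\langle\widehat g-\varepsilon,w^+-w^*\rangle+\tfrac{C_w}2\|w^+-w\|^2 .
$$

The optimality condition of the projection and Young's inequality give

$$
\langle\widehat g,w^+-w^*\rangle\le\tfrac1{2\eta}\big(\|w-w^*\|^2-\|w^+-w^*\|^2-\|w^+-w\|^2\big),
$$

$$
-\langle\varepsilon,w^+-w^*\rangle\le\tfrac\gamma2\|\varepsilon\|^2+\tfrac1{2\gamma}\|w^+-w\|^2-\langle\varepsilon,w-w^*\rangle .
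$$

The terms in $\|w^+-w\|^2$ cancel. The last inner product contributes at most $2Db$ in expectation. Summing over the steps and using convexity proves the lemma. ∎

## Appendix B: Proof of Lemma 2

**The case $d\ne2$.** For $k\ge1$, let $c_k(z)$ be a nearest point in a maximal $2^{-k}$-separated subset of $\mathcal Z$. By volume comparison, this set has at most $(3\cdot2^k)^d$ points. Since $\|c_k(z)-c_{k-1}(z)\|\le3\cdot2^{-k}$, each value of $c_k$ occurs with at most $4^d$ values of $c_{k-1}$. This proves items 1 and 2.

If $K=0$, take $\Phi=0$. Otherwise put $\omega_k=2^{d(k+4)/2-k}$ and $\omega=\sum_{k=1}^K\omega_k$. Give $\Phi$ one coordinate for each cell of each level $k\le K$, equal to $3\sqrt{\omega\omega_k}$ on that cell and $0$ elsewhere. The corresponding column of $T$ is the value of $v_k$ on the cell, divided by $3\sqrt{\omega\omega_k}$. Then $g(c_K(z))=g(0)+T\Phi(z)$, and

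$$
\|T\|_F^2\le\sum_{k=1}^K\frac{2^{d(k+4)}4^{-k}}{\omega\omega_k}=1,\qquad\|\Phi\|^2=9\omega^2 .
$$

For $d=1$ we have $\omega\le C$. For $d\ge3$ the $\omega_k$ grow with ratio at least $\sqrt2$, so $\omega^2\le C\omega_K^2\le CH4^{-K}\le C\Lambda$ by (2).

**The cosine basis.** Consider the grid $\{(i-\frac12)/s:1\le i\le s\}^2$. For $\xi\in\{0,\dots,s-1\}^2$, let $\varphi_\xi(y)$ be $\cos(\pi\xi_1y_1)\cos(\pi\xi_2y_2)$, multiplied by $\sqrt2$ for each nonzero $\xi_l$. These functions form an orthonormal basis for the uniform measure on the grid, with $|\varphi_\xi|\le2$ and $\|\nabla\varphi_\xi\|\le2\pi\|\xi\|$. They are eigenvectors of the Laplacian of the grid graph, with eigenvalues

$$
\sum_{l=1}^2 4\sin^2\frac{\pi\xi_l}{2s}\ge\frac{4\|\xi\|^2}{s^2}.
$$

Put $\Lambda_s=\sum_{\xi\ne0}\|\xi\|^{-2}$. There are $2i+1$ frequencies with largest coordinate $i$, so

$$
\sum_{i=1}^{s-1}\frac1i\le\Lambda_s\le3\sum_{i=1}^{s-1}\frac1i. \tag{7}
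$$

**The case $d=2$.** For $k\ge1$, let $c_k(z)$ be the center of the dyadic square of side $2^{-k}$ in $[-1,1]^2$ that contains $z$. Items 1 and 2 hold. If $K=0$, take $\Phi=0$.

Otherwise put $s=2^{K+1}\le\sqrt H$, and identify the level-$K$ centers with the grid above. Expand $g=\sum_\xi a_\xi\varphi_\xi$ on this grid, with $a_\xi\in\mathbb R^h$. The graph has at most $2s^2$ edges, and $g$ changes by at most $2/s$ along each. Evaluating the Laplacian's quadratic form gives $\sum_\xi\|\xi\|^2\|a_\xi\|^2\le2$.

Take $g_0=a_0$. For $\xi\ne0$, take the feature $\sqrt2\varphi_\xi/\|\xi\|$ and the column $\|\xi\|a_\xi/\sqrt2$. Then $\|T\|_F\le1$, and $\|\Phi\|^2\le8\Lambda_s\le24\Lambda$ by (7). ∎

## Appendix C: Proofs of Lemmas 3 and 4

**Lemma 3.** The mean is as stated because $\mathbb Ee_le_l^\top=I$. For any row $\vartheta$ of $T$,

$$
\mathbb E\langle e_l,\Delta\rangle^2\langle e_l,\vartheta\rangle^2\le3\|\Delta\|^2\|\vartheta\|^2 .
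$$

Rounding adds at most $1$ to the conditional second moment of $y_l$. Hence $\mathbb E\|y_lTe_l\|^2\le3m\|\Delta\|^2/R+1$. The $R$ terms are independent given the batch, which gives the variance bound. The length bound follows from $\mathbb E|y_l|\le\sqrt{m/R}\,\|\Delta\|$. ∎

**Lemma 4.** Let $f_i=\Pr\{\mathrm{Bin}(m,p)=i\}$. Since $p\le1/2$ and $4mp\le t$,

$$
\psi(p)\ge f_t\ge(mp/t)^te^{-2mp}\ge(m/(2Nt))^te^{-t/2}.
$$

For $t\le i<m$ we have $f_{i+1}/f_i\le2mp/t\le1/2$, so $\psi(p)\le2f_t$. Therefore

$$
\psi'(p)=tf_t/p\ge Nt\,\psi(p). \tag{8}
$$

*Bias.* By (4), $\mathbb E_Pv=\mathbb E_Qv+2\sum_i(p_i-p)v^{(i)}$. Also $\mathbb EY_i=u\psi(p_i)$. The bias is thus

$$
\frac2{\psi'(p)}\sum_i\big(\psi(p_i)-\psi(p)-\psi'(p)(p_i-p)\big)v^{(i)} .
$$

Its norm is at most $\Xi'\zeta^2$, by Taylor's theorem and $\sum_i|p_i-p|\le\zeta/2$.

*Variance and length when $\zeta=0$.* The bin counts are then uniform multinomial, so the $Y_i$ are exchangeable. Given one count, another is binomial and is stochastically decreasing in the first. Hence the common covariance of distinct $Y_i$ is nonpositive. Their covariance matrix is

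$$
(\mathbb EY_1-\mathbb EY_1Y_2)I+\mathrm{Cov}(Y_1,Y_2)\mathbf 1\mathbf 1^\top\preceq u\psi(p)I .
$$

By (5) and (8), the variance of $\widehat v$ is at most

$$
\frac{4}{u^2\psi'(p)^2}\,u\psi(p)\cdot2N\delta^2\le\frac{16\delta^2}{\kappa t^2}.
$$

The expected ideal length depends only on the marginals. It equals $2Nu$ times the binary entropy of $\psi(p)$, which is at most $\kappa\log(e/\psi(p))$.

*General $\zeta$.* Replacing $Q$ by $P$ as the sampling law changes the law of the $m$ cells by at most $m\zeta$ in total variation. It changes the mean of $v$ by at most $\delta\zeta$. Both $\|\widehat v\|$ and the ideal length are bounded in terms of $m,N,t,\kappa$ alone. So the mean squared error and the expected ideal length change by at most $\Xi'\zeta$. ∎

## Appendix D: Proofs of Lemma 5 and Theorem 1

Since $H\le dm$, the parameters of Algorithm 1 take finitely many values for given $d$ and $m$. Every constant $\Xi'$ from Lemma 4 is therefore at most $\Xi$. We also use $\zeta\le2$.

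**Sketches.** Both sketches have $R\le C\Lambda$, by Lemma 2 and (2). The features $\Phi$ are constant on each type. Within a type, the features $\Phi'$ vary by at most $2\sqrt h\,2^{-J}\le2\sqrt R/m$. In both cases the feature means under $P$ and $Q$ differ by at most $\sqrt R(2/m+\zeta)$. Hence

$$
\mathbb E\|\Delta\|^2\le R(9/m+2\zeta^2).
$$

The sketched functions $g(c_K(z))$ and $g(z)-g(c_K(z))$ each stay within distance $1$ of a constant, so their batch averages have variance at most $1/m$. By Lemma 3, each sketch is unbiased, has mean squared error at most $C/m+\Xi\zeta$, and uses at most $C\Lambda+\Xi\zeta$ bits in expectation.

This proves Lemma 5 when $H=h$, where (6) is not used. Assume now that $H=\lfloor dm/\tau\rfloor<h$.

**Admissibility of (6).** Level $K+j$ has at most $H2^{d(j+4)}\le N_j$ cells, since $H\le2^dm/\tau_0$. Also

$$
2m/N_j\le\tau_02^{-j}\le t_j\le\tau_0\le m .
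$$

Write $\psi_j$ for $\psi(p)$ at this level. Since $2N_jt_j/m\le4\cdot2^{d(j+5)}\le2^{8dj}$, Lemma 4 gives

$$
\ln(1/\psi_j)\le7djt_j. \tag{9}
$$

It remains to check $\kappa_j\le2N_j\psi_j$. If $t_j=1$, Lemma 4 gives $2N_j\psi_j\ge me^{-1/2}\ge\kappa_j$.

If $t_j\ge2$, then $\tau_0>j$. So $jt_j\le2\tau_0$ and $\ln m\ge20d^2\tau_0\ge40$. By (9),

$$
2N_j\psi_j\ge(m/\tau_0)e^{-14d\tau_0}\ge me^{-15d\tau_0}.
$$

In this range $H\ge\sqrt m$, so (2) gives

$$
\kappa_j/m\le4^{-K}\le1024\,m^{-1/d}\le1024\,e^{-20d\tau_0}\le e^{-15d\tau_0},
$$

as required.

**Collision levels.** By Lemma 4, level $K+j$ has bias at most $\Xi\zeta^2$ and mean squared error at most $144\cdot2^{-j}/m+\Xi\zeta$. Up to an additive $1+\Xi\zeta$, the expected length of all reports is at most

$$
\sum_j\kappa_j\log\frac e{\psi_j}\le Cdm4^{-K}\sum_j\frac{j2^{-j}}{t_j}\le C\frac{dm}{\tau_0}4^{-K}\sum_jj^22^{-j}\le CH4^{-K}\le C\Lambda .
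$$

**Levels above $J$.** This estimate is unbiased for $\mathbb E_P\sum_{k>J}v_k$. Its second moment is at most $\sum_{k>J}9\cdot2^{-k}\le9/m$. Its expected length is at most $\sum_{k\ge1}2^{-k}d(k+4)=6d$. Since $H\ge d$, we have $\Lambda\ge d^{1-2/d}\ge d/3$, so this length is $O(\Lambda)$.

Adding the biases and the lengths, and adding the root mean squared errors by Minkowski's inequality, proves Lemma 5. ∎

**Theorem 1.** The pilot uses at most $\Xi n^{3/4}$ bits. By Cauchy–Schwarz over the types, $\mathbb E\zeta^2\le\Xi n^{-3/4}$. For large $n$, at least $n/2$ nodes remain, and their batches are independent of $Q$.

Apply Lemmas 1 and 5 conditionally on $Q$, then average over $Q$. The cost is at most $C\Lambda+\Xi n^{-1/4}$. The excess risk is at most

$$
\frac{C_wD^2}n+C\frac{\sigma D}{\sqrt{nm}}+\Xi\,\sigma D\,n^{-3/4}.
$$

For $n\ge n_0(d,m)$ the terms containing $\Xi$ are absorbed. ∎

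## Appendix E: Proof of Lemma 6

Kirszbraun's theorem states that a 1-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^h$ has a 1-Lipschitz extension to $\mathbb R^d$. Let $g$ be such an extension of $z(b,x)\mapsto GV_bx$. Take $\ell(w,z)=\langle g(z),w\rangle$, plus a constant that makes it nonnegative.

For $\theta\in\mathbb R^{H'}$ with $\|\theta\|\le1/2$, define $P_\theta$ as follows. The label $b$ is uniform. Given $b$, the signs $x_l$ are independent with means $(V_b^\top\theta)_l$. The mean gradient is then $\mu=G\Sigma\theta$, and the excess risk is $D\|\mu\|+\langle\mu,\widehat w\rangle$.

**Step 1: information in the transcript.** The score of one sample, that is, the gradient in $\theta$ of its log-likelihood, is $V_by$, where

$$
y_l=\frac{x_l}{1+x_l(V_b^\top\theta)_l}.
$$

Given $b$, the $y_l$ are independent and centered. Each has variance at most $4/3$ and lies in an interval of length at most $8/3$.

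Let $S_i=S_i'+S_i''$ be the score of node $i$, split into the contributions of its unmarked and marked samples. Put $S=\sum_iS_i$. Condition on all labels and on the public randomness, which includes the agent's randomness. Hoeffding's lemma gives

$$
\mathbb Ee^{\langle a,S_i'\rangle}\le e^{\beta\|a\|^2}\quad\text{for all }a\in\mathbb R^{H'} .
$$

Let $X_i$ be the signs held by node $i$, and let $Y$ be the transcript. Each bit depends on the data of only one node, so

$$
\Pr\{Y=\mathsf y\mid X_1,\dots,X_n\}=\prod_if_{i,\mathsf y}(X_i),\qquad 0\le f_{i,\mathsf y}\le1 .
$$

Put $p_{i,\mathsf y}=\mathbb Ef_{i,\mathsf y}(X_i)$. Given $Y=\mathsf y$, the $X_i$ are independent, and the law of $X_i$ has density at most $1/p_{i,\mathsf y}$ with respect to its original law. By Jensen's inequality,

$$
\langle a,\mathbb E[S_i'\mid\mathsf y]\rangle\le\beta\|a\|^2+\ln(1/p_{i,\mathsf y}).
$$

Optimizing over $a$ gives $\|\mathbb E[S_i'\mid\mathsf y]\|^2\le4\beta\ln(1/p_{i,\mathsf y})$.

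Now $\prod_ip_{i,\mathsf y}=\Pr\{Y=\mathsf y\}$. Transcripts are prefix-free, so the entropy of $Y$ is at most its expected length. Let a bar denote expectation given the transcript, the labels and the public randomness. Summing over $i$ and averaging gives

$$
\sum_i\mathbb E\|\overline{S_i'}\|^2\le4\beta nr. \tag{10}
$$

For the marked samples, $\mathbb E\|\overline{S_i''}\|^2\le\mathbb E\|S_i''\|^2\le\frac43qm\alpha$. For $i\ne j$, conditional independence gives $\mathbb E\langle\overline{S_i},\overline{S_j}\rangle=\mathbb E\langle S_i,S_j\rangle=0$. Therefore, for every $\theta$,

$$
\mathbb E_\theta\|\overline S\|^2\le\mathcal I:=n(8\beta r+3qm\alpha). \tag{11}
$$

**Step 2: from information to risk.** Write the singular value decomposition $G\Sigma=\sum_j\lambda_j\mathbf u_j\mathbf v_j^\top$ with all $\lambda_j>0$. Put $\epsilon=\|G\Sigma\|_*/(4\mathcal I)$ and $s_j^2=\epsilon/\lambda_j$. Draw $\theta=\sum_j\theta_j\mathbf v_j$, with the $\theta_j$ independent and uniform on $[-s_j,s_j]$. Since $\mathcal I\ge3nqm\alpha$, we have $\|\theta\|\le1/2$ for all large $n$, whatever $r$ is.

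By Jensen's inequality,

$$
\mathbb E\|\mu\|\ge\Big(\sum_j\lambda_j^2(\mathbb E|\theta_j|)^2\Big)^{1/2}=\tfrac12\sqrt{\epsilon\|G\Sigma\|_*}.
$$

The data take finitely many values, so $F_j(\theta)=\mathbb E_\theta\langle\mathbf u_j,\widehat w\rangle$ is a polynomial. Its derivative in $\theta_j$ is $\mathbb E_\theta[\langle\mathbf u_j,\widehat w\rangle\langle\mathbf v_j,\overline S\rangle]$. Integration by parts gives

$$
\mathbb E[\theta_jF_j]=\tfrac12\mathbb E\big[(s_j^2-\theta_j^2)\,\partial_jF_j\big].
$$

Multiply by $\lambda_j$ and sum over $j$. By $\lambda_js_j^2=\epsilon$, Cauchy–Schwarz and (11),

$$
|\mathbb E\langle\mu,\widehat w\rangle|\le\tfrac\epsilon2\,\mathbb E\big[\|\widehat w\|\,\|\overline S\|\big]\le\tfrac\epsilon2D\sqrt{\mathcal I}.
$$

The average excess risk is therefore at least

$$
\frac D2\Big(\sqrt{\epsilon\|G\Sigma\|_*}-\epsilon\sqrt{\mathcal I}\Big)=\frac{D\|G\Sigma\|_*}{8\sqrt{\mathcal I}}.\qquad∎
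$$

## Appendix F: Proofs of Theorems 2 and 3

Take $B=C_z=1$ and fix $a\ge1$. We use the Chernoff bound $\Pr\{X\ge x\}\le(e\,\mathbb EX/x)^x$, valid for binomial $X$ and $x\ge\mathbb EX$.

**A family of separated cubes.** Let $H'$ be an integer with $1\le H'\le\min\{h,dm\}$. Put

$$
q=\min\{d,H'\},\qquad t_0=\frac{mq}{H'}\ge1,\qquad M=\lceil e^{3d+1}H'\rceil,\qquad\rho=\frac{M^{-1/d}}8\ge c\,H'^{-1/d}.
$$

By volume comparison, the ball of radius $1/2$ contains $4\rho$-separated points $o_1,\dots,o_M$. Let $z(b,x)=o_b+\rho x/\sqrt q$, with $x$ placed in the first $q$ coordinates. Let $G$ be $\rho/\sqrt q$ times the inclusion of $\mathbb R^{H'}$ in $\mathbb R^h$.

For any choice of the $V_b$, the map $z(b,x)\mapsto GV_bx$ preserves distances within a label. Points with different labels are at least $2\rho$ apart, and their images have norm $\rho$. So the map is 1-Lipschitz. Since $\Sigma$ is positive semidefinite with trace $q$, we have $\|G\Sigma\|_*=\rho\sqrt q$.

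We mark samples in two steps. First, mark a sample if at least $at_0$ other samples of the batch share its label. This has probability at most

$$
\Big(\frac{em}{Mat_0}\Big)^{at_0}\le e^{-3dat_0}.
$$

The remaining samples have label multiplicities $n_b\le2at_0$. Second, put $\Gamma=\sum_bn_bV_bV_b^\top$, and mark the whole batch if $\|\Gamma\|>\beta:=96a^2t_0$.

To bound the probability of the second step, choose the $V_b$ independently and uniformly among matrices with orthonormal columns. For a fixed unit vector $y$, the variable $\|V_b^\top y\|^2$ has the law of $\sum_{l\le q}Z_l^2/\sum_{l\le H'}Z_l^2$, where the $Z_l$ are independent standard normals. This ratio is independent of its denominator. By Jensen's inequality, its moment generating function is therefore at most that of $\sum_{l\le q}Z_l^2/H'$. For fixed labels and $\lambda=H'/(8at_0)$,

$$
\mathbb Ee^{\lambda y^\top\Gamma y}\le\prod_b\Big(1-\frac{2\lambda n_b}{H'}\Big)^{-q/2}\le e^{2\lambda mq/H'}\le e^{H'/4}.
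$$

The unit sphere has a $1/4$-net with at most $9^{H'}$ points, and $\|\Gamma\|$ is at most twice the maximum of $y^\top\Gamma y$ over this net. Hence

$$
\Pr\{\|\Gamma\|>\beta\}\le9^{H'}e^{H'/4}e^{-6aH'}\le e^{-3aH'}.
$$

Averaging over the labels, some fixed choice of the $V_b$ gives a $(\beta,\alpha)$-family with

$$
\beta=96a^2mq/H',\qquad\alpha=e^{-3dat_0}+e^{-3aH'}. \tag{12}
$$

**Proof of Theorem 2.** We claim that for every fixed $a\ge1$, there is a loss for which the assumed guarantee implies, for large $n$,

$$
A^2\ge\frac c{a^2r/\Lambda+e^{-a}}. \tag{13}
$$

Taking $a=\max\{1,\ln(2A^2/c)\}$ then gives $r\ge c\Lambda/(2A^2a^2)$, which proves the theorem.

Use the family above with $H'\le H$. Then $t_0=\min\{dm/H',m\}\ge\tau$. Also

$$
e^{-2d\tau}=e^{-2d}m^{-2/d}\le(dm)^{-2/d}\le H'^{-2/d},\qquad e^{-2H'}\le H'^{-2/d}.
$$

So $\alpha\le2e^{-a}H'^{-2/d}$. Lemma 6 and (12) give

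$$
A^2\ge\frac{c\rho^2}{a^2r/H'+e^{-a}H'^{-2/d}}\ge\frac c{a^2r/H'^{1-2/d}+e^{-a}}.
$$

For $d\ge3$, take $H'=H$ to obtain (13). For $d=1$, or for $d=2$ and $H<4$, we have $\Lambda\le2$, and $H'=1$ gives (13).

The remaining case is $d=2$ and $H\ge4$, which needs a family with many scales. Put $s=\lfloor\sqrt H\rfloor$. Let the $M=s^2$ labels be the grid points of Appendix B. By (7), $\Lambda_s\ge c\Lambda$. Take $q=1$ and $H'=M$, and let $V_b$ be the $b$-th standard basis vector. Define

$$
F(b)=\Big(\frac{\varphi_\xi(b)}{\|\xi\|^2\sqrt{\Lambda_s}}\Big)_{\xi\ne0},\qquad z(b,x)=\frac{b-(\frac12,\frac12)}4+x\,(\tfrac12,0).
$$

Let $G$ have columns $F(b)/(8\pi)$, padded with zeros. The map $F$ is $2\pi$-Lipschitz and has norm at most $2$. Points with opposite signs are at least $3/4$ apart. So $z(b,x)\mapsto xF(b)/(8\pi)$ is 1-Lipschitz. The rows of $G$ are orthogonal and $\Sigma=I/M$, which gives

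$$
\|G\Sigma\|_*=\frac1{8\pi}\sqrt{\Lambda_s/M}.
$$

Here $m/M\ge\tau/2$ and $M\le2m$. Mark a sample if at least $16am/M$ others share its label. This has probability at most $e^{-16am/M}\le e^{-8a\tau}\le e^{-a}/M$. The remaining multiplicities are at most $18am/M$. We thus have a family with $\beta=18am/M$ and $\alpha=e^{-a}/M$. Lemma 6 gives $A^2\ge c\Lambda/(ar+e^{-a})$, which implies (13). ∎

**Proof of Theorem 3.** Use the family (12) with $H'=\min\{h,dm\}$ and $a=1$, so that $\alpha\le2e^{-3}<1/2$. Take the loss of Appendix E and $P=P_0$. Then $\nabla L=0$, and the unmarked score is $S'=\sum_{i\text{ unmarked}}V_{b_i}x_i$, where $x_i$ is the sign vector of sample $i$.

The marks depend only on the labels, and the sign vectors are independent and centered. Unbiasedness therefore gives

$$
\mathbb E\langle\widehat g,S'\rangle=\frac{\rho}{m\sqrt q}\cdot q\cdot\mathbb E[\text{number of unmarked samples}]\ge\frac{\rho\sqrt q}2 .
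$$

On the other hand, Cauchy–Schwarz and (10) with $n=1$ give

$$
\mathbb E\langle\widehat g,S'\rangle=\mathbb E\langle\widehat g,\overline{S'}\rangle\le\frac A{\sqrt m}\sqrt{4\beta r}.
$$

Since $\beta=96mq/H'$, we conclude that $r\ge\rho^2H'/(1536A^2)\ge cH'^{1-2/d}/A^2$. ∎
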